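\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}

\title{Forward gradient descent escapes strict saddle points\\ without added noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Forward gradient descent uses one directional derivative, along a Gaussian direction, per iteration. Its noise is proportional to the gradient and vanishes at saddle points, so the known escape theorems for noisy gradient methods do not apply. We prove that it escapes nevertheless. Consider a fixed cost on $\R^m$ that is bounded below and has Lipschitz gradient and Hessian, any non-critical initial point, and one constant step size of order $1/m$. For every accuracy $\epsilon$, the expected number of iterates of the entire infinite run that are not $\epsilon$-second-order stationary is $\widetilde{\mathcal O}(m/\epsilon^2)$, plus a term that is logarithmic in the initial gradient. For over-parameterised costs of the form $\varphi(Ax)$, the stable rank of $A$ replaces $m$, up to factors polylogarithmic in the rank. It follows that the linear rate known under the Polyak-{\L}ojasiewicz condition persists, after a delay, when that condition fails only at points of uniformly negative curvature. It also follows that the plain two-point zeroth-order method, with a polynomially small difference parameter, reaches an $\epsilon$-second-order stationary point with constant probability in $\widetilde{\mathcal O}(m/\epsilon^2)$ function evaluations. The previous worst-case bound for two-point estimators was $\widetilde{\mathcal O}(m/\epsilon^{2.5})$ and required injected noise.
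\end{abstract}

\section{Introduction}
A single run of forward mode automatic differentiation returns the derivative of a cost $\cL:\R^m\to\R$ along one direction. Drawing that direction at random gives \emph{forward gradient descent} \citep{nesterov2017,baydin2022},
\begin{equation}\label{eq:fgd}
x_{k+1}=x_k-\alpha\langle\nabla\cL(x_k),U_k\rangle U_k,\qquad U_k\sim\mathcal N(0,I_m)\ \text{i.i.d.}
\end{equation}
\citet{mafakheri2022} studied this iteration for nonconvex, over-parameterised problems in which backpropagation is unavailable. For a $\beta$-smooth cost and $\alpha=1/(\beta(m+4))$, they proved linear convergence under the Polyak-{\L}ojasiewicz (PL) condition. That condition makes every critical point a global minimiser. It therefore leaves open what \eqref{eq:fgd} does on a cost with saddle points.

There is reason to expect trouble. Gradient descent can spend exponential time near strict saddle points, even from a random initial point \citep{du2017}. The standard remedy is noise whose size is bounded below \citep{ge2015,jin2017}. The noise in \eqref{eq:fgd} is proportional to $\|\nabla\cL(x_k)\|$, so it disappears exactly where it is needed, and every saddle point is a fixed point of the iteration. In other stochastic gradient methods, noise that vanishes in this way can even make a local maximum attracting \citep{ziyin2022}. The existing analysis of the finite-difference version of \eqref{eq:fgd} accordingly adds a second source of noise, tuned to the target accuracy \citep{ren2023}.

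We show that no modification is needed. Let $\cL$ be bounded below, with a $\beta$-Lipschitz gradient and a $\rho$-Lipschitz Hessian, and suppose that $\nabla\cL(x_0)\ne0$. Write $\Delta=\cL(x_0)-\inf\cL$. Our results are as follows.
\begin{itemize}
\item Fix a step size $\alpha\le1/(\beta d)$, where $d=\mathcal O(m)$ is the effective dimension of Definition~\ref{def:d}. For every $\epsilon\le\beta^2/\rho$, the expected number of indices $k\ge0$ at which $x_k$ is not $\epsilon$-second-order stationary is at most
\[
\widetilde{\mathcal O}\Big(\frac{\Delta}{\alpha\epsilon^2}\Big)+\mathcal O\Big(\frac1{\alpha\sqrt{\rho\epsilon}}\log_+\frac{\epsilon}{\|\nabla\cL(x_0)\|}\Big)
\]
(Theorem~\ref{thm:main}). Up to logarithms, the first term is what the method already needs to make the gradient small. The algorithm does not depend on $\epsilon$, so almost surely all its limit points are second-order stationary. The step size of \citet{mafakheri2022} is admissible once $m$ exceeds a large absolute constant.
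\item Suppose that $\cL(x)=\varphi(Ax)$ with $\|A\|=1$, and that the Lipschitz conditions hold for $\varphi$. Then $d$ is at most $\|A\|_F^2$ plus a polylogarithm of the rank of $A$, and the number of parameters does not appear in the bound.
\item If each point either satisfies the PL inequality or has a Hessian eigenvalue below $-\gamma$, then the cost converges to its infimum at the usual linear rate, after a delay that does not depend on the target accuracy (Corollary~\ref{cor:pl}).
\item With a polynomially small difference parameter, the unperturbed two-point method reaches an $\epsilon$-second-order stationary point with constant probability in $\widetilde{\mathcal O}(m\beta\Delta/\epsilon^2)$ evaluations, plus the same initial term (Theorem~\ref{thm:two}).
\end{itemize}

The proof rests on the fact that negative curvature keeps the gradient, and hence the noise, from collapsing. One step spreads the iterate along the unstable direction by an amount proportional to the current gradient. Later steps amplify that spread, however fast the stable coordinates contract. We turn this into the contraction of a negative moment of the gradient norm.

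Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:main} contains the results, Section~\ref{sec:example} an example, and Section~\ref{sec:conclusion} the conclusions. The remaining proofs are in the appendices.

\section{Related works}\label{sec:related}
\emph{Forward gradients:} \citet{nesterov2017} analysed \eqref{eq:fgd} and its finite-difference versions, obtaining first-order stationarity for nonconvex costs. \citet{mafakheri2022} treated fixed and time-varying PL costs, \citet{bos2023} linear regression, and \citet{flugel2025} several directions per step. \citet{yue2023} and \citet{malladi2023} showed that a trace of the Hessian can replace the dimension in the rates of such methods.

\emph{Saddle points and gradient methods:} Gradient descent avoids strict saddle points from almost every initial point \citep{lee2016}, and \citet{chen2023} proved an asymptotic avoidance result for randomised coordinate descent. Neither result gives a polynomial time bound. Such bounds are known with injected noise \citep{ge2015,jin2017,jin2021}, and with intrinsic noise that stays non-degenerate at the saddle point \citep{daneshmand2018,fang2019}. \citet{roy2020} consider intrinsic noise that is proportional to the gradient, and add a perturbation in order to escape.

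\emph{Saddle points and zeroth-order methods:} \citet{flokas2019} and \citet{zhang2022} find $\epsilon$-second-order stationary points in $\widetilde{\mathcal O}(m/\epsilon^2)$ evaluations. They estimate full gradients, at a cost of $\Omega(m)$ evaluations per iteration, and use a perturbation or a search for negative curvature. More elaborate methods have a better dependence on $\epsilon$ \citep{zhang2023,yue2023}. \citet{lucchi2021} add a curvature search to random search. The closest work to ours is that of \citet{ren2023}, who add isotropic noise to each two-point step and obtain $\widetilde{\mathcal O}(m/\epsilon^{2.5})$ evaluations in the worst case. Their method can also start at a saddle point, which \eqref{eq:fgd} cannot. We know of no earlier polynomial second-order guarantee for \eqref{eq:fgd} itself.

\emph{Techniques:} The comparison of trajectories that start apart along the unstable direction is due to \citet{jin2017}, with stochastic versions in \citet{fang2019} and \citet{jin2021}. Paying for movement with a decrease in cost is the ``improve or localise'' argument of \citet{jin2018}. The growth rate used in Appendix~\ref{app:sep} is analogous to the Malthusian exponent in the analysis of stochastic gradient descent by \citet{paquette2021}. What we add is the control of a vanishing noise level and a count of bad iterates over an infinite horizon.

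\section{Notation and Preliminaries}\label{sec:prelim}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|Y\|_{L^q}=(\E\|Y\|^q)^{1/q}$. Logarithms are natural, $\log_+=\max\{\log,0\}$, and $\widetilde{\mathcal O}$ hides polylogarithmic factors. The letter $C$ denotes an absolute constant that may change from line to line. The negative curvature at $x$ is
\[
\kappa(x):=-\lambda_{\min}(\nabla^2\cL(x)).
\]

\begin{assumption}\label{ass}
The cost is $\cL(x)=\varphi(Ax)$, where $A$ has $m$ columns, rank $n$ and $\|A\|=1$. The function $\varphi$ is twice differentiable and, for some $\beta,\rho>0$ and all $z,z'$,
\[
\|\nabla^2\varphi(z)\|\le\beta,\qquad\|\nabla^2\varphi(z)-\nabla^2\varphi(z')\|\le\rho\|z-z'\|.
\]
Moreover $\cL^*:=\inf\cL>-\infty$. We put $\Delta:=\cL(x_0)-\cL^*$.
\end{assumption}
Every cost that is bounded below and has Lipschitz gradient and Hessian satisfies this with $A=I_m$.

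\begin{definition}
A point $x$ is \emph{$\epsilon$-second-order stationary} if $\|\nabla\cL(x)\|\le\epsilon$ and $\kappa(x)\le\sqrt{\rho\epsilon}$.
\end{definition}

We use three standard facts. For a standard Gaussian vector $U$, a symmetric matrix $R$, any matrix $F$ and $q\ge2$,
\begin{equation}\label{eq:gauss}
\E\big[\langle y,U\rangle^2\,U^\top RU\big]=\|y\|^2\tr R+2y^\top Ry,\qquad\|FU\|_{L^q}\le C_q\|F\|_F.
\end{equation}
For martingale differences $D_j$ in a Euclidean space and $q\ge2$, Burkholder's inequality gives
\begin{equation}\label{eq:burk}
\Big\|\max_k\big\|\textstyle\sum_{j<k}D_j\big\|\Big\|_{L^q}^2\le C_q\sum_j\|D_j\|_{L^q}^2 .
\end{equation}
The constants $C_q$ depend only on $q$; see \citet{pinelis1994}.

\subsection{Over-parameterised costs and effective dimension}
\begin{definition}\label{def:d}
The \emph{effective dimension} is $d:=\max\{\|A\|_F^2+2,\ C_0\log^{10}(2n)\}$, where $C_0$ is a sufficiently large absolute constant.
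\end{definition}
The stable rank $\|A\|_F^2$ is the trace of the tangent kernel $AA^\top$. We always have $d=\mathcal O(n)$. For $A=I_m$ and large $m$ we have $d=m+2$.

From now on Assumption~\ref{ass} holds and
\begin{equation}\label{eq:step}
0<\alpha\le\frac1{\beta d}.
\end{equation}
The constant $C_0$ is chosen after all the others. We may therefore take $\alpha\beta$ to be smaller than any given absolute constant, and we do so without further comment.

\begin{lemma}\label{lem:descent}
The iterates \eqref{eq:fgd} satisfy $\E[\cL(x_{k+1})\mid x_k]\le\cL(x_k)-\frac\alpha2\|\nabla\cL(x_k)\|^2$. Hence $\sum_{k\ge0}\E\|\nabla\cL(x_k)\|^2\le2\Delta/\alpha$.
\end{lemma}
\begin{proof}
With $g=\nabla\cL(x_k)$, smoothness of $\varphi$ gives
\[
\cL(x_{k+1})\le\cL(x_k)-\alpha\langle g,U_k\rangle^2+\tfrac12\beta\alpha^2\langle g,U_k\rangle^2\|AU_k\|^2.
\]
By \eqref{eq:gauss} and \eqref{eq:step}, the last term has conditional mean at most $\frac\alpha2\|g\|^2$. Summing over $k$ gives the second claim.
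\end{proof}

The gradient lies in the row space of $A$, and the projection of $U_k$ onto that space is standard Gaussian. The projected iterates therefore follow \eqref{eq:fgd} in dimension $n$, with the same costs, gradients and nonzero Hessian eigenvalues. \emph{In the proofs we work in the row space, so that $m=n$.}

\section{Nonconvex optimisation using forward gradient}\label{sec:main}
We first bound the time needed to leave one region of negative curvature, and then the total time spent in all such regions.

\subsection{Escape from a region of negative curvature}
Let $x^+$ denote the result of one step of \eqref{eq:fgd} from $x$. The first two lemmas, proved in Appendix~\ref{app:one}, say that $x^+$ is spread out on a scale proportional to the gradient.

\begin{lemma}\label{lem:shift}
If $\nabla\cL(x)\ne0$, then for every $z\in\R^n$ the total variation distance between the laws of $x^+$ and $x^++z$ is at most $C\big(n\|z\|/(\alpha\|\nabla\cL(x)\|)\big)^{1/2}$.
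\end{lemma}

\begin{lemma}\label{lem:land}
Let $\gamma>0$, $0<\ell\le\min\{\alpha\|\nabla\cL(x)\|,\gamma/\rho\}$ and $\zeta\in(0,1]$. Then
\[
\PP\big(\kappa(x^+)\ge\gamma,\ \|\nabla\cL(x^+)\|\le\zeta\gamma\ell\big)\le Cn\zeta^{1/3}.
\]
\end{lemma}

The third lemma, proved in Appendix~\ref{app:sep}, will be applied to two trajectories that use the same directions. There $\delta_k$ is their difference and $y_k$ is the difference of their gradients.

\begin{lemma}\label{lem:sep}
There is an absolute constant $c_1\in(0,\frac12]$ with the following property. Let $H=\nabla^2\cL(\bar x)$ have smallest eigenvalue $-\gamma<0$, with unit eigenvector $v$, and put $h=\alpha\gamma$. Let $\log(1/h)\le\Lambda\le h^{-1/10}$, and let $T\le10^6\Lambda/h$ be a positive integer. Suppose that
\[
\delta_0=v,\qquad\delta_{k+1}=\delta_k-\alpha\langle y_k,U_k\rangle U_k,\qquad y_k=H\delta_k+e_k,
\]
where $e_k$ is a function of $U_0,\dots,U_{k-1}$ and $\|e_k\|\le c_1\gamma\Lambda^{-3}\|A\delta_k\|$. Then, with probability at least $1-h^{311}$,
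\[
\|y_k\|\ge\tfrac12\gamma(1+2h)^{k/2}\qquad\text{for all }k\le T.
\]
\end{lemma}

For a curvature level $\gamma\in(0,\beta]$, define
\begin{equation}\label{eq:par}
h=\alpha\gamma,\quad\Gamma=\frac nh,\quad\Lambda=\log\Gamma,\quad T=\Big\lceil\frac{40000\Lambda}h\Big\rceil,\quad r=\frac{c_1\gamma}{\rho\Lambda^3},\quad\theta=\frac{\log(1/h)}{400\Lambda}.
\end{equation}
We measure the noise level at $x$ by
\[
G(x):=\min\{\alpha\|\nabla\cL(x)\|,\ r\}.
\]
Since $h\le\alpha\beta\le1/d$, the choice of $C_0$ ensures that
\begin{equation}\label{eq:facts}
4h\Lambda^{10}\le1,\qquad d\le h^{-1}\le T\le\tfrac12h^{-2},\qquad\Gamma^\theta=h^{-1/400},\qquad\theta\le\tfrac1{400}.
\end{equation}
Whenever $G(x)>0$, we have
\begin{equation}\label{eq:star}
\PP\big(\kappa(x^+)\ge\gamma/2,\ G(x^+)\le\zeta G(x)\big)\le\Gamma\zeta^{1/3}\qquad\text{for all }\zeta>0.
\end{equation}
Indeed, for $\zeta\le h/2$, Lemma~\ref{lem:land} at level $\gamma/2$ with $\ell=G(x)$ bounds this probability by $Cn(2\zeta/h)^{1/3}\le\Gamma\zeta^{1/3}$. For larger $\zeta$ the right side exceeds one. We also use the following consequence of integrating the tail of a random variable $X\ge0$:
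\begin{equation}\label{eq:moment}
\PP(X\ge Dt)\le t^{-1/3}\ \text{ for all }t>0\quad\Longrightarrow\quad\E X^s\le4D^s\ \text{ for }0<s\le\tfrac14.
\end{equation}

\begin{proposition}\label{prop:escape}
Suppose that $\kappa(x_0)\in[\gamma,4\gamma]$ and $\nabla\cL(x_0)\ne0$. Let $\tau=\min\{k:\|A(x_k-x_0)\|>r\}$. Then, for all integers $j\ge0$ and all $\zeta>0$,
\begin{align}
\PP(\tau>jT)&\le\big(r/G(x_0)\big)^\theta h^{40j},\label{eq:tail}\\
\PP\big(G(x_k)\le\zeta G(x_0)\text{ for some }k<\tau\big)&\le\zeta^\theta/h.\label{eq:floor}
\end{align}
\end{proposition}

\begin{proof}
Let $\cB=\{x:\|A(x-x_0)\|\le r\}$ and $H=\nabla^2\cL(x_0)$. Let $v$ be a unit eigenvector for the smallest eigenvalue of $H$. The set $\cB$ is convex and $\kappa\ge\gamma/2$ on it. For $x,x'\in\cB$,
\begin{align}
\|\nabla\cL(x)-\nabla\cL(x')-H(x-x')\|&\le\rho r\|A(x-x')\|,\label{eq:lin}\\
\alpha\|\nabla\cL(x)-\nabla\cL(x')\|&\le G(x)+G(x').\label{eq:tri}
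\end{align}
The second line is the triangle inequality if both values of $G$ are below $r$. Otherwise it holds because its left side is at most $2\alpha\beta r\le r$.

\emph{Step 1: episodes.} Let $z_0,z_1,\dots$ follow \eqref{eq:fgd} from any $z_0\in\cB$ with $G_0:=G(z_0)>0$. The episode ends at time
\[
\sigma=\min\Big\{T,\ \min\{k\ge1:z_k\notin\cB\text{ or }G(z_k)\le\Gamma^{-312}G_0\}\Big\}.
\]
It \emph{fails} if $z_\sigma\in\cB$ and $G(z_\sigma)\le\Gamma^{17000}G_0$. We claim that
\begin{equation}\label{eq:fail}
\PP(\text{the episode fails})\le h^{100}.
\end{equation}
Put $J=\lceil h^{-103}\rceil$ and $s=\Gamma^{-310}G_0$. For $0\le i<J$, let the trajectory $z^i$ start at time $1$ from $z_1+isv$ and use the same subsequent directions as $z$. Define its ending time and its failure by the same rules, with the same $G_0$.

Condition on $z_1$ and fix $i\ne i'$. While both trajectories remain in $\cB$, their difference divided by $(i-i')s$ satisfies the recursion of Lemma~\ref{lem:sep}, by \eqref{eq:lin}. Once either has left, continue that recursion with $e_k=0$. The lemma applies with curvature $\kappa(x_0)\in[\gamma,4\gamma]$, by \eqref{eq:facts}. Together with \eqref{eq:tri}, it shows that outside an event of probability $(4h)^{311}\le h^{310}$,
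\begin{equation}\label{eq:pair}
G(z^i_k)+G(z^{i'}_k)\ge\tfrac12hs(1+2h)^{(k-1)/2}>2\Gamma^{-312}G_0(1+2h)^{(k-1)/2}
\end{equation}
at every time $1\le k\le T$ up to which both trajectories have stayed in $\cB$.

If both fail with the same ending time $k<T$, then both values of $G$ are at most $\Gamma^{-312}G_0$, which contradicts \eqref{eq:pair}. They cannot both fail with ending time $T$ either, because $(1+2h)^{(T-1)/2}\ge e^{hT/2}\ge\Gamma^{20000}$. Hence, outside an event of probability $J^2h^{310}$, at most $T$ of the $J$ trajectories fail. By Lemma~\ref{lem:shift}, each has the same failure probability as $z$, up to an error of $C(nJ\Gamma^{-310})^{1/2}$. Averaging over $i$ gives
\[
\PP(\text{the episode fails})\le T/J+J^2h^{310}+C(Jh^{310})^{1/2}\le h^{100}.
\]

\emph{Step 2: a negative moment contracts.} Let $X=G_0/G(z_\sigma)$ if $z_\sigma\in\cB$, and $X=0$ otherwise. We always have $G(z_{\sigma-1})\ge\Gamma^{-312}G_0$. Applying \eqref{eq:star} to each of the at most $T$ steps yields
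\[
\PP(X\ge\Gamma^{312}/\zeta)\le T\Gamma\zeta^{1/3}\le\Gamma^3\zeta^{1/3}.
\]
Thus \eqref{eq:moment} holds with $D=\Gamma^{321}$, and $\E X^{2\theta}\le4h^{-2}$. If the episode does not fail, then $X\le\Gamma^{-17000}$. By \eqref{eq:fail} and the Cauchy--Schwarz inequality,
\[
\E X^\theta\le\Gamma^{-17000\theta}+2h^{-1}h^{50}\le h^{40}.
\]

\emph{Step 3: iteration.} Divide the run $x_0,x_1,\dots$ into successive episodes, with endpoints $0=t_0<t_1<\cdots$, until it leaves $\cB$. Set the remaining $t_j$ equal to $\tau$. The strong Markov property gives
\[
\E\Big[\big(G(x_0)/G(x_{t_j})\big)^\theta;\ \tau>t_j\Big]\le h^{40j}.
\]
Since $t_j\le jT$ and $G\le r$, this proves \eqref{eq:tail}. For $t_j\le k<t_{j+1}$ we have $G(x_k)\ge\Gamma^{-312}G(x_{t_j})$. By Markov's inequality, the probability in \eqref{eq:floor} is therefore at most $\sum_{j\ge0}(\Gamma^{312}\zeta)^\theta h^{40j}\le\zeta^\theta/h$.
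\end{proof}

\subsection{Second-order stationarity along the whole run}
Proposition~\ref{prop:escape} allows a long stay if the iterate arrives with a very small gradient. To arrive at all, however, it must have moved, and the length of that movement bounds an earlier gradient from below. The proof of the main theorem therefore looks backwards from each bad iterate.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, let $0<\alpha\le1/(\beta d)$, and let $\nabla\cL(x_0)\ne0$. For $0<\epsilon\le\beta^2/\rho$, let $N_\epsilon$ be the number of indices $k\ge0$ at which the iterate $x_k$ of \eqref{eq:fgd} is not $\epsilon$-second-order stationary. Then
\begin{equation}\label{eq:main}
\E N_\epsilon\le\bar N_\epsilon:=\frac{C\Delta}{\alpha\epsilon^2}\log^8\Big(\frac n{\alpha\sqrt{\rho\epsilon}}\Big)+\frac C{\alpha\sqrt{\rho\epsilon}}\log_+\frac\epsilon{\|\nabla\cL(x_0)\|}.
\end{equation}
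In particular, almost surely $\nabla\cL(x_k)\to0$ and $\liminf_k\lambda_{\min}(\nabla^2\cL(x_k))\ge0$.
\end{theorem}

\begin{proof}
Write $g_k=\nabla\cL(x_k)$. By Lemma~\ref{lem:descent}, the expected number of indices with $\|g_k\|>\epsilon$ is at most $2\Delta/(\alpha\epsilon^2)$. It remains to count those with $\kappa(x_k)>\sqrt{\rho\epsilon}$.

Fix $\gamma\in(0,\beta]$ and use the notation \eqref{eq:par}. We first count the indices $k$ with $\kappa(x_k)\in[2\gamma,3\gamma]$. Let
\[
\tau_j=\min\{t:\|A(x_{j+t}-x_j)\|>r\},\qquad I_j=\{\kappa(x_j)\in[\gamma,4\gamma]\}.
\]
Given such a $k$, let $i(k)$ be the least $i\ge0$ for which $\|A(x_j-x_k)\|\le r/2$ for all $j\in[i,k]$. Then
\begin{equation}\label{eq:window}
I_j\text{ holds and }\tau_j>k-j\qquad\text{for all }j\in[i(k),k].
\end{equation}
We distinguish three cases.

\emph{Case 1: $i(k)=0$.} This requires $I_0$, and there are then at most $\tau_0$ such indices. Summing \eqref{eq:tail} over $j$ gives
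\begin{equation}\label{eq:case1}
\E\tau_0\le\frac Ch\Big(\Lambda+\log\frac r{G(x_0)}\Big)\le\frac C{\alpha\gamma}\Big(\Lambda+\log_+\frac{\gamma^2}{\rho\|g_0\|}\Big).
\end{equation}

\emph{Case 2: $\|A(x_j-x_k)\|>r/4$ for some $j\in[k',k]$, where $k'=\max\{k-T,0\}$.} Each increment is the sum of $-\alpha g_j$ and the martingale difference $-\alpha(U_jU_j^\top-I)g_j$. The Cauchy--Schwarz inequality, \eqref{eq:gauss} and \eqref{eq:burk} give
\[
\E\max_{k'\le j\le k}\|A(x_j-x_k)\|^2\le C\alpha^2(T+d)\sum_{j=k'}^{k-1}\E\|g_j\|^2.
\]
Each $j$ belongs to at most $T$ of these sums, and $d\le T$. By Markov's inequality and Lemma~\ref{lem:descent}, the expected number of indices in this case is at most
\begin{equation}\label{eq:case2}
\frac{C\alpha T^2\Delta}{r^2}\le\frac{C\rho^2\Delta\Lambda^8}{\alpha\gamma^4}.
\end{equation}

\emph{Case 3: neither of the above.} Then $1\le i(k)\le k-T$ and $\|A(x_{i(k)-1}-x_{k-T})\|>r/4$. Since $\sum_{t\ge T}t^{-2}<1$, there is an index $j\in[i(k)-1,k-T-1]$ for which, with $t=k-j-1\ge T$, the event
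\[
\mathcal E_{j,t}=\big\{\|A(x_{j+1}-x_j)\|\ge r/(4t^2)\big\}
\]
occurs. By \eqref{eq:window}, so does $\mathcal E'_{j,t}=I_{j+1}\cap\{\tau_{j+1}>t\}$. The pair $(j,t)$ determines $k$, so it suffices to sum $\PP(\mathcal E_{j,t}\cap\mathcal E'_{j,t})$ over $j\ge0$ and $t\ge T$.

Condition on $x_j$ and put $w=G(x_j)/r\le1$. If $w=0$, then $\mathcal E_{j,t}$ is impossible, so suppose that $w>0$. The sixth moment of $\|A(x_{j+1}-x_j)\|$ is at most $Cd^3\alpha^6\|g_j\|^6$, and $d\le t$. Therefore
\[
\PP(\mathcal E_{j,t}\mid x_j)\le Ct^{15}w^6,
\]
a bound that is trivial when $w=1$. Next, $T\le h^{-2}/2$ implies $t\le h^{-2\lfloor t/T\rfloor}$, and so $h^{40\lfloor t/T\rfloor}\le t^{-20}$. By \eqref{eq:star}, $G(x_{j+1})>0$ almost surely on $I_{j+1}$. Apply \eqref{eq:tail} from $x_{j+1}$, and then \eqref{eq:star} and \eqref{eq:moment}, to obtain
\[
\PP(\mathcal E'_{j,t}\mid x_j)\le t^{-20}\,\E\big[(r/G(x_{j+1}))^\theta;\,I_{j+1}\mid x_j\big]\le4t^{-20}\Gamma^{3\theta}w^{-\theta}\le4t^{-19}w^{-1}.
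\]
The probability of the intersection is at most the geometric mean of these two bounds, which is at most $Ct^{-2}w^2\le Ct^{-2}\alpha^2\|g_j\|^2/r^2$. The sum over $j$ and $t$ has expectation at most $C\alpha\Delta/r^2$, and this is absorbed in \eqref{eq:case2}.

\emph{Summation over levels.} Take the levels $\gamma=\frac12\sqrt{\rho\epsilon}\,(3/2)^l\le\beta$, for $l=0,1,\dots$. The intervals $[2\gamma,3\gamma]$ cover $[\sqrt{\rho\epsilon},\beta]$. At each level $\Lambda\le2\Lambda_\epsilon$, where $\Lambda_\epsilon=\log(n/(\alpha\sqrt{\rho\epsilon}))$. The bounds \eqref{eq:case2} sum to at most $C\Delta\Lambda_\epsilon^8/(\alpha\epsilon^2)$.

Case 1 arises for at most four levels. Since $\gamma/\sqrt{\rho\epsilon}\le e^{\Lambda_\epsilon}$, at each of them \eqref{eq:case1} is at most $C\Lambda_\epsilon/(\alpha\gamma)$ plus the second term of \eqref{eq:main}. At such a level $\kappa(x_0)\ge\gamma$. Moving from $x_0$ by $2\gamma/\rho$ along the lowest eigenvector, with the sign for which the linear term is nonpositive, lowers the cost by at least $2\gamma^3/(3\rho^2)$. Hence $\Delta\ge2\gamma^3/(3\rho^2)$, which gives $1/(\alpha\gamma)\le C\Delta/(\alpha\epsilon^2)$. This proves \eqref{eq:main}.

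Finally, almost surely $N_\epsilon$ is finite for every rational $\epsilon\in(0,\beta^2/\rho]$, which gives the last assertion.
\end{proof}

\begin{remark}
For this algorithm, the first term of \eqref{eq:main} is sharp up to the logarithm. Take a function of one coordinate that has slope $2\epsilon$ until its value has dropped by $\Delta/2$ and then flattens smoothly. This is compatible with Assumption~\ref{ass} for small $\epsilon$. Each step lowers the linear part by $4\alpha\epsilon^2$ on average, so Wald's identity gives $\E N_\epsilon\ge\Delta/(8\alpha\epsilon^2)$. Some dependence on $\|\nabla\cL(x_0)\|$ is also unavoidable, since a run started at a saddle point never moves.
\end{remark}

\subsection{Linear convergence when the PL condition fails near saddle points}
\begin{corollary}\label{cor:pl}
In the setting of Theorem~\ref{thm:main}, let $\mu,\gamma\in(0,\beta]$ and suppose that every $x$ satisfies
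\begin{equation}\label{eq:dich}
\tfrac12\|\nabla\cL(x)\|^2\ge\mu(\cL(x)-\cL^*)\qquad\text{or}\qquad\kappa(x)>\gamma.
\end{equation}
Put $\bar N=\bar N_{\gamma^2/\rho}$. For every $p\in(0,\frac12)$, with probability at least $1-2p$,
\[
\cL(x_k)-\cL^*\le\frac\Delta p\,(1-\alpha\mu)^{k-\bar N/p}\qquad\text{for all }k\ge0.
\]
\end{corollary}
\begin{proof}
Let $S_k$ be the number of $j<k$ with $\kappa(x_j)>\gamma$. By Lemma~\ref{lem:descent} and \eqref{eq:dich}, the process $(\cL(x_k)-\cL^*)(1-\alpha\mu)^{S_k-k}$ is a nonnegative supermartingale that starts at $\Delta$. With probability at least $1-p$ it never exceeds $\Delta/p$. By Theorem~\ref{thm:main} and Markov's inequality, $\sup_kS_k\le\bar N/p$ with probability at least $1-p$.
\end{proof}

For $\alpha=1/(\beta(m+4))$, the factor $1-\alpha\mu$ is the one obtained by \citet{mafakheri2022} under the global PL condition.

\subsection{Two-point zeroth-order optimisation}
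When only function values are available, \eqref{eq:fgd} is replaced by
\begin{equation}\label{eq:two}
x_{k+1}=x_k-\alpha\,\frac{\cL(x_k+\nu U_k)-\cL(x_k-\nu U_k)}{2\nu}\,U_k .
\end{equation}
The lower bound \eqref{eq:floor} on the gradient lets us couple the two methods with a polynomially small $\nu$. The proof is in Appendix~\ref{app:two}.

\begin{theorem}\label{thm:two}
In the setting of Theorem~\ref{thm:main}, let $A=I_m$, $p\in(0,1)$ and $K=\lceil4\bar N_\epsilon/p\rceil$. There is an absolute constant $C_1$ such that, if
\[
0<\nu\le\frac{\min\{\epsilon,\|\nabla\cL(x_0)\|\}}\beta\Big(\frac{p\,\alpha\sqrt{\rho\epsilon}}K\Big)^{C_1},
\]
then with probability at least $1-p$ one of the iterates $x_0,\dots,x_K$ of \eqref{eq:two} is $\epsilon$-second-order stationary.
\end{theorem}
For $\alpha=1/(\beta d)$, constant $p$ and $\|\nabla\cL(x_0)\|\ge\epsilon$, the number of evaluations is $\widetilde{\mathcal O}(m\beta\Delta/\epsilon^2)$.

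\section{Illustrative Example}\label{sec:example}
Let $a_1,\dots,a_n\in\R^m$ be orthonormal, and consider the over-parameterised least squares cost
\[
\cL(x)=\sum_{i=1}^n2\sin^2\frac{\langle a_i,x\rangle}2=\sum_{i=1}^n\big(1-\cos\langle a_i,x\rangle\big).
\]
Each period contains $2^n-1$ affine sets of critical points that are not minimisers, so the PL condition fails. Assumption~\ref{ass} holds with $\beta=\rho=1$ and $\Delta\le2n$. If all the cosines are at least $-\frac12$, the identity $\sin^2=(1-\cos)(1+\cos)$ gives the PL inequality at $x$ with $\mu=\frac14$. Otherwise $\kappa(x)>\frac12$. Thus \eqref{eq:dich} holds. Take $\alpha=1/d$, any non-critical initial point and a target $\eta\in(0,1)$. By Corollary~\ref{cor:pl}, with probability at least $0.99$ the cost stays below $\eta$ after
\[
\mathcal O\Big(n^2\log^8(2n)+n\log_+\frac1{\|\nabla\cL(x_0)\|}+n\log\frac1\eta\Big)
\]
directional derivatives, whatever the number $m$ of parameters.

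\section{Conclusion}\label{sec:conclusion}
For costs that are bounded below and have Lipschitz gradient and Hessian, the randomness already present in forward gradients suffices to escape strict saddle points from any non-critical start. Second-order stationarity costs only logarithmic factors more than first-order stationarity, and one step size serves every accuracy. Our absolute constants are very large, and we have not tried to reduce them or the powers of the logarithms. The analysis is for fixed costs. For time-varying costs, a minimiser may turn into a saddle point after the iterates have converged to it, and the resulting delay remains to be studied.

\appendix

\section{Proofs of Lemmas \ref{lem:shift} and \ref{lem:land}}\label{app:one}
\begin{proof}[Proof of Lemma~\ref{lem:shift}]
Take the first coordinate along $\nabla\cL(x)$, and let $\xi$ be the first coordinate of $U$. Then $x^+=x-\alpha\|\nabla\cL(x)\|\,w$ with $w=\xi U$. The variable $w_1=\xi^2$ is $\chi^2_1$, and given $w_1$ the other coordinates are independent $\mathcal N(0,w_1)$. So $w$ has density
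\[
f(w)=(2\pi w_1)^{-n/2}\exp\big(-\|w\|^2/(2w_1)\big),\qquad w_1>0.
\]
At $w=\xi U$,
\[
\|\nabla\log f(w)\|\le\frac n{2w_1}+\frac{\|w\|^2}{2w_1^2}+\frac{\|w\|}{w_1}\le\frac{n+3\|U\|^2}{2\xi^2}.
\]
For $a\in(0,1]$, let $\chi(w)$ equal $0$ for $w_1\le a$ and $1$ for $w_1\ge2a$, and be linear in between. Then
\[
\int(1-\chi)f\le C\sqrt a,\qquad\int\|\nabla(\chi f)\|\le\frac{\PP(\xi^2\le2a)}a+\E\Big[\frac{n+3\|U\|^2}{2\xi^2};\ \xi^2\ge a\Big]\le\frac{Cn}{\sqrt a}.
\]
A translation of length $s$ therefore changes $f$ by at most $C\sqrt a+Cns/\sqrt a$ in $L^1$. Take $s=\|z\|/(\alpha\|\nabla\cL(x)\|)$ and $a=ns$. If $ns>1$ or $s=0$, there is nothing to prove.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:land}]
Let $S=\{y:\kappa(y)\ge\gamma,\ \|\nabla\cL(y)\|\le\zeta\gamma\ell\}$ and $s=\ell\zeta^{2/3}/4$. Suppose that a Euclidean ball of radius $s$ meets $S$. Let $v$ be a lowest unit eigenvector of the Hessian at a point of the intersection. Throughout the ball, $v^\top\nabla^2\cL\,v\le-\gamma+2\rho s\le-\gamma/2$. Hence $\langle\nabla\cL,v\rangle$ decreases at rate at least $\gamma/2$ along each chord parallel to $v$, and the chord meets $S$ in a set of length at most $4\zeta\ell$. It follows that $S$ occupies a fraction at most $Cn\zeta\ell/s\le Cn\zeta^{1/3}$ of any ball of radius $s$.

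Let $z$ be uniform in the ball of radius $s$ about the origin, independently of $x^+$. Then $\PP(x^++z\in S)\le Cn\zeta^{1/3}$. By Lemma~\ref{lem:shift}, $\PP(x^+\in S)$ exceeds this by at most $C(ns/\ell)^{1/2}\le Cn\zeta^{1/3}$.
\end{proof}

\section{Proof of Lemma \ref{lem:sep}}\label{app:sep}
At the step size \eqref{eq:step}, the noise can change the growth rate of $\delta_k$ by a constant factor, so $\delta_k$ need not stay close to its mean. We find the exact mean-square growth rate for $e_k=0$. We then show that two quadratic forms, one bounding $\delta_k$ from below and one from above, concentrate around that rate. In this appendix $C$ does not depend on $c_1$, and $\E_k$ denotes expectation given $U_0,\dots,U_{k-1}$.

\emph{Step 1: two quadratic forms.} The eigenvalues of $H$ lie in $[-\gamma,\beta]$. Summing $|z^\top Hz|\le\beta\|Az\|^2$ over an orthonormal eigenbasis gives $\alpha\tr|H|\le\alpha\beta\|A\|_F^2\le1$. For a symmetric matrix $R$,
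\begin{equation}\label{eq:incr}
\delta_{k+1}^\top R\delta_{k+1}=\delta_k^\top R\delta_k-2\alpha\langle y_k,U_k\rangle\langle R\delta_k,U_k\rangle+\alpha^2\langle y_k,U_k\rangle^2\,U_k^\top RU_k .
\end{equation}
If $e_k=0$, then by \eqref{eq:gauss} the conditional mean of \eqref{eq:incr} is $\delta_k^\top\cT(R)\delta_k$, where
\[
\cT(R)=R-\alpha(HR+RH)+\alpha^2\big((\tr R)H^2+2HRH\big).
\]
For $s>\gamma+\alpha\gamma^2$, the function $D_s(\lambda)=s+\lambda-\alpha\lambda^2$ is positive and increasing on $[-\gamma,\beta]$. Put $W_s=\frac12H^2D_s(H)^{-1}$ and $\psi(s)=\alpha\tr W_s$. Substitution gives
\begin{equation}\label{eq:eig}
\cT(W_s)=(1+2\alpha s)W_s-\alpha\big(1-\psi(s)\big)H^2.
\end{equation}
The function $\psi$ is convex and decreasing, and tends to infinity as $s\downarrow\gamma+\alpha\gamma^2$. We have $D_s(\lambda)\ge(1-\alpha\beta)|\lambda|$ if $\lambda\ge0$ or $s\ge2\gamma$, so $\psi(2\gamma)\le\frac23$. Hence there is an $s_*\in(\gamma+\alpha\gamma^2,2\gamma)$ with $\psi(s_*)=1$. Let $s'=s_*+\gamma/\Lambda\le3\gamma$. Convexity on $[s_*,3\gamma]$ gives $\psi(s')\le1-1/(6\Lambda)$. Define
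\[
\eta=1+2\alpha s_*\in[1+2h,1+4h],\qquad W=\frac{2D_{s_*}(-\gamma)}{\gamma^2}\,W_{s_*},\qquad M=A^\top A+\frac{24\Lambda}\gamma\,W_{s'}.
\]
Write $H=H_+-H_-$ for the decomposition into positive and negative parts. We have $D_{s_*}(-\gamma)\le\gamma$, and $\gamma/\Lambda\le D_{s'}(\lambda)\le3\gamma$ for $\lambda\in[-\gamma,0]$. Checking each eigenvalue gives, for all $z$,
\begin{gather}
v^\top Wv=1,\qquad0\preceq W\preceq H^2/\gamma^2,\qquad\|Wz\|\le2\|Hz\|/\gamma,\qquad\tr W\le2/h,\label{eq:W}\\
\begin{gathered}v^\top Mv\le13\Lambda^2,\qquad M\succeq A^\top A+H_-^2/\gamma^2,\\ \|Mz\|\le\|Az\|+24\Lambda^2\|Hz\|/\gamma,\qquad\tr M\le25\Lambda/h.\end{gathered}\label{eq:M}
\end{gather}
Moreover $2\alpha\|Az\|\|Hz\|\le h\|Az\|^2+(\alpha/\gamma)\|Hz\|^2$ and $\alpha^2(\|A\|_F^2+2)\le\alpha/\gamma$. These imply $\cT(A^\top A)\preceq(1+h)A^\top A+2(\alpha/\gamma)H^2$. With \eqref{eq:eig} we obtain
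\begin{equation}\label{eq:forms}
\cT(W)=\eta W,\qquad\cT(M)\preceq(\eta+2h/\Lambda)M-2hH^2/\gamma^2.
\end{equation}

\emph{Step 2: drifts and increments.} Put $\bar\delta_k=\eta^{-k/2}\delta_k$ and
\[
a_k=\|A\bar\delta_k\|,\qquad b_k=\|H\bar\delta_k\|/\gamma,\qquad Z_k=\bar\delta_k^\top W\bar\delta_k,\qquad P_k=\bar\delta_k^\top M\bar\delta_k.
\]
For $R\succeq0$, the error $e_k$ changes the conditional mean of \eqref{eq:incr} by at most
\[
2\alpha\|e_k\|\|R\delta_k\|+3\alpha^2(\tr R)\|e_k\|\big(2\|H\delta_k\|+\|e_k\|\big).
\]
After division by $\eta^k$, this is at most $Cc_1h\Lambda^{-3}(a_k^2+b_k^2)$ for $R=W$, and at most $Cc_1h\Lambda^{-1}(a_k^2+b_k^2)$ for $R=M$. Since $a_k^2\le P_k$, for small $c_1$ we deduce from \eqref{eq:forms} that
\begin{equation}\label{eq:drift}
\E_kP_{k+1}\le(1+3h/\Lambda)P_k-hb_k^2,\qquad\E_kZ_{k+1}\ge Z_k-Cc_1h\Lambda^{-3}(a_k^2+b_k^2).
\end{equation}
Fix $q=40\cdot311$. By \eqref{eq:gauss}, the last two terms of \eqref{eq:incr} have conditional $L^q$ norm at most $C(\alpha\|y_k\|\|R\delta_k\|+\alpha^2\|y_k\|^2\tr R)$. Therefore
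\begin{equation}\label{eq:mart}
\big(\E_k|Y_{k+1}-\E_kY_{k+1}|^q\big)^{1/q}\le Ch\Lambda^2(a_k^2+b_k^2)\qquad\text{for }Y\in\{P,Z\}.
\end{equation}
The absolute constant $C_*=\exp(3\cdot10^6)$ bounds $(1+3h/\Lambda)^T$. Let
\[
\sigma=\min\{k:P_k>14C_*\Lambda^2\}.
\]
For $k<\sigma$, \eqref{eq:M} gives $a_k\le C\Lambda$ and $\|H_-\bar\delta_k\|/\gamma\le C\Lambda$. For small $c_1$ we then also have $\eta^{-k/2}\|e_k\|/\gamma\le\frac15$.

\emph{Step 3: the directions of positive curvature.} We claim that
\begin{equation}\label{eq:B}
B:=\max_{k\le T}\|b_k\one_{k<\sigma}\|_{L^{2q}}\le C\Lambda .
\end{equation}
This quantity is finite, because each $\delta_k$ has all moments. Let $F_i=\alpha(I-\alpha H_+)^iH_+$. Then $\|F_i\|\le\min\{\alpha\beta,1/(i+1)\}$, and
\begin{equation}\label{eq:kernel}
\sum_{i\ge0}\|F_i\|^2\le3\alpha\beta,\qquad\|F_i\|_F^2\le\alpha\beta,\qquad\sum_{i\ge0}\|F_i\|_F^2=\sum_{\lambda>0}\frac{\alpha\lambda}{2-\alpha\lambda}\le\frac23,
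\end{equation}
where the last sum runs over the positive eigenvalues of $H$. Since $H_+v=0$, unrolling the recursion gives
\[
H_+\delta_k=-\sum_{j<k}F_{k-1-j}\big(e_j+(U_jU_j^\top-I)y_j\big).
\]
Fix $k\le T$ and define, for $j<k$ and $l\le k$,
\[
\tilde y_j=\frac{y_j\one_{j<\sigma}}{\gamma\eta^{k/2}},\qquad V_j=F_{k-1-j}(U_jU_j^\top-I)\tilde y_j,\qquad X_l=\sum_{j<l}V_j.
\]
Then $X_l$ is a martingale and $\|\tilde y_j\|_{L^{2q}}\le B+1$. Since $\sum_{i<T}\|F_i\|\le1+\log T\le C\Lambda$, we have
\begin{equation}\label{eq:bk}
b_k\one_{k<\sigma}\le C\Lambda+\|X_k\|.
\end{equation}
Inequalities \eqref{eq:burk} and \eqref{eq:kernel} give $\|X_l\|_{L^{2q}}\le C(B+1)$. To obtain a constant below one, expand
\[
\|X_k\|^2=\sum_{j<k}\E_j\|V_j\|^2+\sum_{j<k}\big(\|V_j\|^2-\E_j\|V_j\|^2\big)+2\sum_{j<k}\langle X_j,V_j\rangle .
\]
By \eqref{eq:gauss}, $\E_j\|V_j\|^2\le(\|F_{k-1-j}\|_F^2+\|F_{k-1-j}\|^2)\|\tilde y_j\|^2$. So the first sum has $L^q$ norm at most $(\frac23+3\alpha\beta)(B+1)^2$. The other two sums are martingales. Their $j$th terms have $L^q$ norms at most $C\|F_{k-1-j}\|_F^2(B+1)^2$ and $C\|F_{k-1-j}\|(B+1)^2$, respectively. By \eqref{eq:burk} and \eqref{eq:kernel}, each of these sums has $L^q$ norm at most $C\sqrt{\alpha\beta}\,(B+1)^2$. As $\alpha\beta$ is small, $\|X_k\|_{L^{2q}}\le0.9(B+1)$. Now \eqref{eq:bk} gives $B\le C\Lambda+0.9(B+1)$, which proves \eqref{eq:B}.

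\emph{Step 4: concentration.} Consider the martingale parts of $Z_k$ and of $(1+3h/\Lambda)^{-k}P_k$, stopped at $\min\{\sigma,T\}$. By \eqref{eq:mart} and \eqref{eq:B}, their increments have $L^q$ norm at most $Ch\Lambda^4$. By \eqref{eq:burk}, their maximal absolute values have $L^q$ norm at most
\[
C\sqrt T\,h\Lambda^4\le Ch^{1/2}\Lambda^{9/2}\le Ch^{1/20}.
\]
Both martingales therefore stay in $[-\frac14,\frac14]$, except with probability $2(4Ch^{1/20})^q\le h^{311}$. When they do, the first inequality in \eqref{eq:drift} gives
\[
P_k+h\sum_{j<k}b_j^2\le C_*\big(13\Lambda^2+\tfrac14\big)\qquad\text{for }k\le\min\{\sigma,T\}.
\]
It follows that $\sigma>T$ and that $h\sum_{j<T}(a_j^2+b_j^2)\le C\Lambda^3$. The second inequality in \eqref{eq:drift} then gives $Z_k\ge1-\frac14-Cc_1\ge\frac12$ for all $k\le T$, if $c_1$ is small. By \eqref{eq:W}, $b_k^2\ge Z_k$. Hence
\[
\|y_k\|\ge\gamma\eta^{k/2}\big(2^{-1/2}-\tfrac15\big)\ge\tfrac12\gamma(1+2h)^{k/2}.
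\]
This completes the proof. \qed

\section{Proof of Theorem \ref{thm:two}}\label{app:two}
Put $\Xi=K/(p\alpha\sqrt{\rho\epsilon})$ and $\epsilon_0=\min\{\epsilon,\|\nabla\cL(x_0)\|\}$. Note that $\Xi\ge Kd/p$, that $d\ge m$, and that $d$ exceeds any given absolute constant.

\emph{Step 1: the gradient stays large enough.} Let $x_k$ follow \eqref{eq:fgd}, and let $S$ be the first index at which $x_k$ is $\epsilon$-second-order stationary. By Theorem~\ref{thm:main}, $\PP(S>K)\le p/4$. We claim that, outside a further event of probability $p/4$,
\begin{equation}\label{eq:gmin}
\|\nabla\cL(x_k)\|\ge\Xi^{-C}\epsilon_0\qquad\text{for all }k<\min\{S,K\}.
\end{equation}
Use the levels $\gamma$ from the proof of Theorem~\ref{thm:main}; there are at most $\Xi$ of them. At each level $n=m\le1/h\le2\Xi$, so $\theta\ge1/800$ and $\Gamma\le2\Xi^2$. Apply Markov's inequality to $\|U_j\|^2$, and apply \eqref{eq:star} and \eqref{eq:floor} with $\zeta=\Xi^{-C}$. A union bound shows that, with probability at least $1-2/\Xi\ge1-p/4$, the following hold at every level and for every $j<K$:
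\begin{enumerate}
\item[(a)] $\|U_j\|^2\le\Xi^3$;
\item[(b)] if $I_{j+1}$ holds, then $G(x_{j+1})\ge\Xi^{-C}G(x_j)$;
\item[(c)] if $I_j$ holds, then $G(x_{j+t})\ge\Xi^{-C}G(x_j)$ for all $t<\tau_j$.
\end{enumerate}
Let $k<\min\{S,K\}$ with $\|\nabla\cL(x_k)\|\le\epsilon$. Then $\kappa(x_k)\in[2\gamma,3\gamma]$ for some level. If $i(k)=0$, then \eqref{eq:window} and (c) give $G(x_k)\ge\Xi^{-C}G(x_0)$. Otherwise some step $j\in[i(k)-1,k-1]$ has length at least $r/(2K)$, so (a) gives $G(x_j)\ge r\Xi^{-5}$. Then \eqref{eq:window}, (b), and (c) applied at $j+1$ give $G(x_k)\ge\Xi^{-C}r$. Since $r/\alpha=c_1\gamma^2/(\rho h\Lambda^3)\ge\epsilon/C$, both cases imply \eqref{eq:gmin}.

\emph{Step 2: comparison of one step.} Let $g=\nabla\cL(x)\ne0$ and $\zeta\in(0,\frac12)$, and suppose that $\beta\nu\le\zeta^4\|g\|/m^2$. We show that one step of \eqref{eq:fgd} and one step of \eqref{eq:two} from $x$ have laws within total variation distance $C\zeta$.

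Write the difference quotient in direction $u$ as $\langle g,u\rangle+e(u)$. Then $e(0)=0$ and $\|\nabla e(u)\|\le\beta\nu\|u\|$. Let $U=\sqrt t\,\omega$, where $\omega$ is uniform on the unit sphere and $t$ is an independent $\chi^2_m$ variable with density $f$. The two steps are $-\alpha t\langle g,\omega\rangle\omega$ and $-\alpha\phi(t)\langle g,\omega\rangle\omega$, where
\[
\phi(t)=t+\frac{\sqrt t\,e(\sqrt t\,\omega)}{\langle g,\omega\rangle},\qquad|\phi'(t)-1|\le\frac{\beta\nu\sqrt t}{|\langle g,\omega\rangle|}.
\]
Except with probability $C\zeta$, we have $|\langle g,\omega\rangle|\ge\zeta\|g\|/\sqrt m$. Fix such an $\omega$. The interval $(0,m/\zeta]$ has probability at least $1-\zeta$ under $f$. On it, both $|\phi'(t)-1|$ and $|\phi(t)/t-1|$ are at most $\zeta^{5/2}/m$. So $\phi$ is increasing there, and
\[
\frac{f(\phi(t))\phi'(t)}{f(t)}=\Big(\frac{\phi(t)}t\Big)^{m/2-1}\exp\Big(-\frac{\phi(t)-t}2\Big)\phi'(t)\ge1-C\zeta.
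\]
A change of variables gives $\PP(t\in Q)\ge\PP(\phi(t)\in Q)-C\zeta$ for every Borel set $Q$. This proves the bound on the total variation distance.

\emph{Step 3: coupling.} Take $\zeta=\Xi^{-2}$. If $C_1$ is large enough, Step 2 applies at every point satisfying the bound in \eqref{eq:gmin}. Couple the two methods optimally at each step for as long as they agree. The probability that they first separate at such a point within $K$ steps is at most $CK\Xi^{-2}\le p/4$. Outside this event and the two events of Step 1, they agree up to time $S\le K$. Hence \eqref{eq:two} visits an $\epsilon$-second-order stationary point by time $K$ with probability at least $1-p$. \qed

\end{document}
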